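# Prescribing the Aspect-Ratio Dependence of Small-Data Energy Transfer for the Cubic Nonlinear Schrödinger Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how energy transfer for the defocusing cubic nonlinear Schrödinger equation on rectangular two-tori depends on the aspect-ratio parameter $\omega^2$ when the initial datum is held fixed. We consider data of size $\varepsilon\to0$ in $H^s$, $s>1$, times up to $\varepsilon^{-2-o(1)}$, and $\omega^2$ in a compact interval. In this regime, a continuous function $f\ge1$ of $\omega^2$ is a uniform limit of $H^s$ growth factors if and only if $f\le2^{(s-1)/2}$. In particular, one datum can grow by almost this factor on the torus $\omega^2=\sqrt2$ while hardly growing on the square torus. We also show that, starting from a compactly supported limiting spectrum, a measurable family of limiting spectra is attainable for almost every $\omega^2$ if and only if it preserves the two coordinate marginals almost everywhere. If the initial spectrum is a product measure, the data can have independent random phases. As a consequence, trajectories known to finite accuracy on a compact set of geometries need not determine the Sobolev growth on other geometries.

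## 1. Introduction

On a rectangular torus, the resonances of the cubic nonlinear Schrödinger (NLS) equation depend on the arithmetic of the aspect-ratio parameter $\alpha=\omega^2$. On the square torus, small solutions can become arbitrarily large in $H^s$, $s>1$ [2], and unbounded orbits were recently constructed in [1]. For irrational $\alpha$, every resonant quartet is an axis-parallel rectangle. Staffilani and Wilson [10] deduced that small frequency-localized data essentially remain in their frequency box on the first nonlinear time scale. This barrier was developed further by Hrabski, Pan, Staffilani and Wilson [5] and by Xie [11]. Giuliani and Guardia [4] obtained growth on irrational tori from quasi-resonances, using data adapted to the torus.

Oguadimma, Obieke and Yu [9] treat $\alpha$ as an input of the solution operator. They train one Fourier neural operator on the geometries $\alpha=1$ and $\alpha=\sqrt2$, using random-phase trigonometric polynomials, and they observe stronger $H^2$ growth on the first. One may hope to improve these findings in two ways: by proving that the ordering holds for all small data, and by extending predictions from the training geometries to others. Both questions concern the functions of $\alpha$ that a *single* datum can produce. Since all irrational tori have the same cubic resonant system, one might expect these functions to be nearly constant away from a few rationals.

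This expectation fails once the nonlinear time $\varepsilon^{-2}$ is exceeded by a logarithm. For data of size $\varepsilon\to0$ in $H^s$, times up to $\varepsilon^{-2-o(1)}$, and $\alpha$ in a compact interval, we obtain two characterizations.

- Theorem 4.1 shows that the continuous growth profiles $f(\alpha)\ge1$ attained in the limit are exactly those bounded by $2^{(s-1)/2}$. The convergence is uniform in $\alpha$, rational values included.
- Theorem 4.4 shows that, for a compactly supported limiting spectrum and almost every $\alpha$, conservation of the two marginals is the only constraint. No further relation links the spectra on different tori. For product spectra, such as a flat spectrum on a square, this remains true with random phases.

To our knowledge, earlier constructions do not prescribe the evolution of one datum on a continuum of tori. Our data have specially chosen sparse supports, so we make no claim about the particular ensemble simulated in [9].

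The construction uses an unstable equilibrium of the resonant system, which does not depend on $\alpha$. We add small nonresonant triples of modes. Each triple displaces the solution along the unstable directions by an amount inversely proportional to its frequency mismatch, which is an affine function of $\alpha$. Sums of these displacements approximate any continuous function of $\alpha$, and the instability amplifies them to leading order.

Several ingredients come from earlier work. The heteroclinic orbit on one rectangle is the slider solution of [2]. Steering a parameterized family by one input through approximation theory is the idea behind ensemble control [6, 3]. Approximating couplings by permutations is classical [7]. The necessity parts of our theorems follow the normal-form approach of [10, 5].

Section 2 fixes notation and proves the upper bounds. Section 3 develops the construction. Section 4 states and proves the main theorems and their consequence for operator learning, and Section 5 concludes.

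## 2. Preliminaries

### 2.1. The Model

On $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ we consider
$$
i\partial_t\psi+(\partial_x^2+\alpha\partial_y^2)\psi=|\psi|^2\psi .\tag{2.1}
$$
Throughout, $s>1$ and a nondegenerate compact interval $J\subset(0,\infty)$ are fixed. We write $\psi^\alpha$ for the solution with a datum that does not depend on $\alpha$. For $k=(m,\ell)$, set $k\cdot_\alpha k'=mm'+\alpha\ell\ell'$ and $\lambda_k=k\cdot_\alpha k$. As in [9],
$$
\|\psi\|_{H^s}^2=\|\widehat\psi\|_{h^s}^2=\sum_k\langle k\rangle^{2s}|\widehat\psi_k|^2,\qquad\langle k\rangle^2=1+m^2+\ell^2 .
$$
Since $H^s$ is an algebra, solutions exist as long as this norm stays bounded. The mass $\sum|\widehat\psi_k|^2$ is conserved. The *spectrum* of $\psi\neq0$ at scale $L$ is the probability measure
$$
\mathcal S_L(\psi)=\|\widehat\psi\|_{\ell^2}^{-2}\sum_k|\widehat\psi_k|^2\,\delta_{k/L}\quad\text{on }\mathbb R^2 .
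$$

**Definition 2.1.** A sequence of nonzero data $\varphi_j\in H^s$ and times $T_j\ge0$ is *admissible* if $\varepsilon_j=\|\varphi_j\|_{H^s}\to0$ and, for every $\gamma>0$, eventually $T_j\le\varepsilon_j^{-2-\gamma}$. The corresponding solutions are denoted by $\psi_j^\alpha$.

### 2.2. Resonant Quartets

The variables $u_k=e^{i\lambda_kt}\widehat\psi_k$ solve $i\partial_tu=\mathcal N(t,u)$, where
$$
\mathcal N(t,u)_k=\sum_{k_1-k_2+k_3=k}e^{-i\Omega t}u_{k_1}\bar u_{k_2}u_{k_3}
$$
and the *phase* of the quartet $(k_1,k_2,k_3,k)$ is
$$
\Omega=\lambda_{k_1}-\lambda_{k_2}+\lambda_{k_3}-\lambda_k=-2(k_1-k_2)\cdot_\alpha(k_3-k_2)=-2(k-k_1)\cdot_\alpha(k-k_3).\tag{2.2}
$$
A quartet is *rectangular* if $\Omega=0$ for all $\alpha$. It is then an axis-parallel rectangle, possibly degenerate. For irrational $\alpha$, every other quartet has $\Omega\ne0$. The rectangular part of $\mathcal N$ is
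$$
\mathcal R(u)_{m,\ell}=\big(2\|u\|_{\ell^2}^2-|u_{m,\ell}|^2\big)u_{m,\ell}+2\sum_{m'\ne m,\ \ell'\ne\ell}u_{m,\ell'}\bar u_{m',\ell'}u_{m',\ell}.\tag{2.3}
$$

### 2.3. Useful Estimates

The hypothesis of the next lemma holds for almost every $\alpha$, including $\sqrt2$.

**Lemma 2.2 (Conservation of marginals).** *Suppose $\operatorname{dist}(q\alpha,\mathbb Z)\ge cq^{-2}$ for some $c>0$ and all integers $q\ge1$. There are $\gamma,C>0$ such that, if $\varepsilon=\|\psi(0)\|_{H^s}$ is small and $0\le t\le\varepsilon^{-2-\gamma}$, then*
$$
\|\psi(t)\|_{H^s}\le2^{(s-1)/2}(1+C\varepsilon^\gamma)\varepsilon,\qquad\Big|\sum_k\chi_k\big(|\widehat\psi_k(t)|^2-|\widehat\psi_k(0)|^2\big)\Big|\le C\varepsilon^\gamma\|\widehat\psi(0)\|_{\ell^2}^2
$$
*for every real weight $|\chi_k|\le1$ that depends only on $m$ or only on $\ell$.*

*Proof.* Let $\chi$ be such a weight and put $\sigma=0$, or let $\chi_k=(\frac12+m^2)^s+(\frac12+\ell^2)^s$ and put $\sigma=s$. In the second case, $\chi_k\le\langle k\rangle^{2s}\le2^{s-1}\chi_k$. Symmetrizing, the quantity $E=\sum\chi_k|u_k|^2$ satisfies
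$$
\partial_tE=-\tfrac12\operatorname{Im}\sum_{k_1-k_2+k_3=k_4}[\chi]\,e^{-i\Omega t}u_{k_1}\bar u_{k_2}u_{k_3}\bar u_{k_4},\qquad[\chi]=\chi_{k_1}-\chi_{k_2}+\chi_{k_3}-\chi_{k_4}.
$$
Rectangular quartets have $[\chi]=0$. Let $n_1\ge\dots\ge n_4$ be the numbers $\langle k_i\rangle$, so that $n_1\le3n_2$. Put $\beta=\frac12\min(1,s-1)$. We argue on an interval where $\|u\|_{h^s}\le2^s\varepsilon$. There $\sum\langle k\rangle^\beta|u_k|\lesssim\varepsilon$ and $\|\partial_tu\|_{h^\sigma}\lesssim\varepsilon^2\|u\|_{h^\sigma}$.

When $|\Omega|\ge\varepsilon$, integrate by parts in time and use $|[\chi]|\lesssim(n_1n_2)^\sigma$. By Young's inequality, these terms change $E$ by $O(\varepsilon+t\varepsilon^3)\sup\|u\|_{h^\sigma}^2$.

When $0<|\Omega|<\varepsilon$, the hypothesis gives $|\Omega|\gtrsim n_1^{-4}$, so $n_1\gtrsim\varepsilon^{-1/4}$. For $\sigma=0$ this yields $|[\chi]|\lesssim\varepsilon^{\beta/4}n_1^\beta$. For $\sigma=s$ we have
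$$
|[\chi]|\lesssim n_1^{2s-1}n_3\lesssim\varepsilon^{\beta/4}(n_1n_2)^sn_3^\beta .
$$
The first inequality is immediate if $n_3\gtrsim n_1$. Otherwise $|\Omega|<1$ forces the two largest frequencies to enter with opposite signs, and the mean value theorem applies. These terms therefore change $E$ by $O(t\varepsilon^{2+\beta/4})\sup\|u\|_{h^\sigma}^2$.

Taking $\gamma=\beta/8$ closes the bootstrap and gives both bounds. ∎

**Lemma 2.3 (Density).** *For every $\kappa_0\ge1$, the functions $(\kappa^2+\alpha)^{-1}$ with integer $\kappa\ge\kappa_0$ span a dense subspace of $C(J)$.*

*Proof.* Suppose a measure $\varrho$ annihilates them. Then $z\mapsto\int(1+z\alpha)^{-1}d\varrho(\alpha)$ is holomorphic near $0$ and vanishes at the points $\kappa^{-2}$. Hence all moments of $\varrho$ vanish, and $\varrho=0$. ∎

## 3. Dynamics on a Frequency Grid

A *grid* is a set $G=\{(X_p,Y_q):1\le p,q\le n\}\subset\mathbb Z^2$, with the $X_p$ distinct and the $Y_q$ distinct. We identify sequences on $G$ with $n\times n$ matrices. Derivatives and linear maps in this section are real-linear.

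### 3.1. The Resonant Matrix System

Up to a common phase, the field (2.3) on a grid gives the system $Z'=F(Z)$, where
$$
iF(Z)_{pq}=(1-|Z_{pq}|^2)Z_{pq}+2\sum_{p'\ne p,\ q'\ne q}Z_{pq'}\bar Z_{p'q'}Z_{p'q}.\tag{3.1}
$$
It conserves $\sum|Z_{pq}|^2$. It is invariant under $Z(\tau)\mapsto\overline{Z(-\tau)}$, and under $Z\mapsto\Theta Z$ for diagonal unitary $\Theta$.

The identity matrix $I$ is an equilibrium. The linearization $A=DF(I)$ is given by
$$
i(Aw)_{pp}=-2\operatorname{Re}w_{pp},\qquad i(Aw)_{pq}=w_{pq}+2\bar w_{qp}\quad(p\ne q).
$$
Thus $A^2=0$ on diagonal matrices and $A^2=3$ on matrices with zero diagonal. Put $\nu=\sqrt3$. As $\tau\to\infty$, $e^{-\nu\tau}e^{\tau A}$ converges to a projection $\Pi$ onto
$$
E^u=\{\xi:\ \xi_{pp}=0,\ \bar\xi_{qp}=e^{2\pi i/3}\xi_{pq}\}.
$$
This projection annihilates diagonal matrices and equals $\frac12(1+A/\nu)$ on matrices with zero diagonal. In particular,
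$$
\Pi\text{ sends a single off-diagonal entry }w_{pq}\text{ to entries of modulus }|w_{pq}|/\sqrt3\text{ at }(p,q)\text{ and }(q,p).\tag{3.2}
$$

For $\xi\in E^u$, the equation
$$
y(\tau)=e^{\nu\tau}\xi+\int_{-\infty}^\tau e^{(\tau-\sigma)A}\big(F(I+y)-Ay\big)(\sigma)\,d\sigma\tag{3.3}
$$
has a unique solution $y=O(e^{\nu\tau})$ near $-\infty$, by contraction. It extends to a global solution $Z^\xi=I+y$ of (3.1), characterized by $Z^\xi=I+e^{\nu\tau}\xi+O(e^{2\nu\tau})$. The map $\xi\mapsto Z^\xi$ is continuous for the uniform norm on $(-\infty,0]$, and
$$
Z^\xi(\tau+\sigma)=Z^{e^{\nu\sigma}\xi}(\tau).\tag{3.4}
$$

A *matching* $M$ is a collection of disjoint pairs $\{p,q\}$. Suppose that $\xi\in E^u$ is supported on $M$, meaning that $\xi_{pq}=0$ unless $\{p,q\}\in M$. Then $Z^\xi$ is block diagonal. Unmatched diagonal entries equal $1$, and on each pair with $\xi_{pq}\neq0$,
$$
Z^\xi_{pp}=\cos\vartheta,\qquad Z^\xi_{pq}=\frac{\xi_{pq}}{|\xi_{pq}|}\sin\vartheta,\qquad\tan\vartheta=|\xi_{pq}|e^{\nu\tau}.\tag{3.5}
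$$
Indeed, since $1+2e^{\pm2\pi i/3}=\pm i\sqrt3$, substitution reduces (3.1) to $\vartheta'=\nu\sin\vartheta\cos\vartheta$.

### 3.2. Passage Near the Equilibrium

Fix a possibly empty matching $M_0$ and $\xi_0\in E^u$ supported on it. The *incoming orbit* $Z_{\rm in}(\tau)=\overline{Z^{\xi_0}(-\tau)}$ solves (3.1) and equals $I+O(e^{-\nu\tau})$. Let $U(\tau,\sigma)$ be the linearized flow along it. Let $V$ be the space of matrices that vanish on the diagonal and on $M_0$. For small $h>0$, put $\tau_h=\nu^{-1}\log(1/h)$.

**Lemma 3.1.**

(a) *For $\sigma\ge0$, the limit $B(\sigma)=\lim_{\tau\to\infty}e^{-\nu\tau}U(\tau,\sigma)$ exists, has range in $E^u$, and is $O(e^{-\nu\sigma})$. Moreover, $B(0)V=V\cap E^u$. If $Z_{\rm in}=I$, then $B(\sigma)=e^{-\nu\sigma}\Pi$.*

(b) *Fix $\sigma_0\in\mathbb R$. Along a sequence $h\to0$, let $Z_h'=F(Z_h)+g_h$ on $[0,\tau_h+\sigma_0]$, with $|Z_h(0)-Z_{\rm in}(0)|\le Ch$ and $|g_h(\tau)|\le Che^\tau$. Suppose that*
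$$
\xi_h:=\frac1h\Big(B(0)\big(Z_h(0)-Z_{\rm in}(0)\big)+\int_0^{\tau_h+\sigma_0}B(\sigma)g_h(\sigma)\,d\sigma\Big)\longrightarrow\xi .\tag{3.6}
$$
*Then $Z_h(\tau)-Z_{\rm in}(\tau)+I-Z^\xi(\tau-\tau_h)\to0$ uniformly on $[0,\tau_h+\sigma_0]$.*

*Proof.* (a) We have
$$
U(\tau,\sigma)=e^{(\tau-\sigma)A}+\int_\sigma^\tau e^{(\tau-r)A}\big(DF(Z_{\rm in}(r))-A\big)U(r,\sigma)\,dr .
$$
Grönwall's inequality gives $\|U(\tau,\sigma)\|\le Ce^{\nu(\tau-\sigma)}$ for $\tau\ge\sigma\ge0$. Dominated convergence then gives the limit, its range, and $e^{\nu\sigma}B(\sigma)=\Pi+O(e^{-\nu\sigma})$.

If three of the positions $(p,q),(p,q'),(p',q'),(p',q)$ lie in the diagonal blocks defined by $M_0$, so does the fourth. Hence the linearized flow preserves $V$, and $B(\sigma)V\subset V\cap E^u=\Pi V$. Equality holds for large $\sigma$ because $e^{\nu\sigma}B(\sigma)\to\Pi$. It follows for $\sigma=0$ from $B(0)=B(\sigma)U(\sigma,0)$.

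(b) The difference $y_h=Z_h-Z_{\rm in}$ satisfies
$$
y_h(\tau)=U(\tau,0)y_h(0)+\int_0^\tau U(\tau,\sigma)g_h\,d\sigma+\int_0^\tau U(\tau,\sigma)\big(F(Z_{\rm in}+y_h)-F(Z_{\rm in})-DF(Z_{\rm in})y_h\big)d\sigma .
$$
Since $\nu>1$, the first two terms are $O(he^{\nu\tau})$. The last integrand is quadratic in $y_h$. A bootstrap therefore gives $|y_h|\le C_1he^{\nu\tau}$ for $\tau\le\tau_h-C_2$.

Evaluate the identity at $\tau_h+\tau$ with $\tau\le-C_2$ fixed. By dominated convergence and (3.6), the sum of the first two terms tends to $e^{\nu\tau}\xi$. The functions $y_h(\tau_h+\cdot)$ are equicontinuous, and every locally uniform limit is $O(e^{\nu\tau})$ and solves (3.3). So they converge to $Z^\xi-I$, uniformly for $-\tau_h\le\tau\le-C_2$ by the exponential bound. Finally, $g_h\to0$ uniformly, so continuous dependence covers the remaining bounded interval. ∎

### 3.3. Reduction of the NLS

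Let $\Lambda=G\cup S$, where $S$ is a finite set of *auxiliary* modes. Assume that no auxiliary mode shares its first or its second coordinate with another point of $\Lambda$. Then a rectangular quartet with three members in $\Lambda$ has its fourth member in $\Lambda$. For $\alpha$ in a compact set $J_0\subset(0,\infty)$, assume
$$
\Omega\ne0\quad\text{for every nonrectangular quartet with }k_1,k_2,k_3\in\Lambda\text{ or with }k_1,k_3\in G.\tag{NR}
$$
This is automatic when $J_0$ is a single irrational number.

Let $\widehat\varphi$ be supported in $\Lambda$. Write the solution with datum $\varepsilon\varphi$ as
$$
\widehat\psi_k(t)=\varepsilon e^{-i\lambda_kt}a_k(\tau),\qquad h=\varepsilon^2,\quad\tau=ht .
$$
With a prime denoting $d/d\tau$, we have $ia'=\mathcal N(t,a)$. Let $P$ be the projection onto $\Lambda$. For $b$ supported in $\Lambda$, define the finite sum
$$
\Phi(t,b)_k=\sum_{\substack{k_1-k_2+k_3=k\\ \text{nonrectangular}}}\frac{e^{-i\Omega t}}{\Omega}\,b_{k_1}\bar b_{k_2}b_{k_3},\qquad k\in\mathbb Z^2 .
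$$

**Lemma 3.2.** *Assume (NR) and $\|\widehat\varphi\|_{\ell^1(S)}\le\eta_0$, where $\eta_0>0$ is small in terms of $n$ and an upper bound for $\|\widehat\varphi\|_{\ell^2}$. Fix $\sigma_0$. For small $h$, uniformly in $\alpha\in J_0$ and $0\le\tau\le\tau_h+\sigma_0$,*
$$
a=b+h\Phi(t,b)+v,\qquad Pb=b,\quad Pv=0,\qquad\|v\|_{h^s}+\|v'\|_{h^s}\le Che^\tau,
$$
*and*
$$
ib'=\mathcal R(b)+P\Big[D\mathcal N(t,b)v-ih\,D\Phi(t,b)\big(-i\mathcal R(b)\big)+h\,D\mathcal N(t,b)\Phi(t,b)\Big]+O(h^2e^{2\tau}).\tag{3.7}
$$
*Moreover, $|b_k|=|\widehat\varphi_k|+O(he^\tau)$ for $k\in S$.*

Note that $he^\tau\to0$ uniformly on this interval, because $\nu>1$.

*Proof.* **Equations for $b$ and $v$.** By conservation of mass, $Pa$ is bounded. For small $h$, the equation $b+hP\Phi(t,b)=Pa$ therefore defines $b=Pa+O(h)$, and this determines $v$, with $v(0)=O(h)$. We use the norm $\|v\|=\|Wv\|_{\ell^2}$, where $W_k=(1+|k|/K)^s$ and $K$ is large and fixed. It is equivalent to the $h^s$ norm. We work on an interval where $\|v\|$ is small and $\|b\|_{\ell^1(S)}\le2\eta_0$.

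Since $i\partial_t\Phi=\mathcal N(t,b)-\mathcal R(b)$,
$$
ib'+iv'=\mathcal R(b)+D\mathcal N(t,b)(v+h\Phi)-ih\,D\Phi\,b'+O(h^2+\|v\|^2).
$$
The sequence $\mathcal R(b)$ is supported in $\Lambda$. Projecting gives
$$
ib'=\mathcal R(b)+O(h+\|v\|),\qquad iv'=(1-P)D\mathcal N(t,b)v+O(h+\|v\|^2).\tag{3.8}
$$

**Energy estimate.** We split $2\operatorname{Im}\langle WD\mathcal N(t,b)v,Wv\rangle$ into three parts.

The terms of type $b\bar bv$ form a Hermitian matrix of finite bandwidth, and $W_k/W_{k'}=1+O(K^{-1})$ within the band. They contribute $O(K^{-1})\|v\|^2$.

In the terms $b_{k_1}\bar v_{k_2}b_{k_3}$ we have $W_k\le2W_{k_2}$ for large $K$. Those with $k_1$ or $k_3$ in $S$ contribute at most $8\|b\|_{\ell^1(S)}\|b\|_{\ell^1}\|v\|^2$. We choose $\eta_0$ and $K$ so that these two parts together are at most $\|v\|^2$.

The remaining terms have $k_1,k_3\in G$ and $k\notin\Lambda$, so they are nonrectangular. By (2.2), their phases tend to $-\infty$ as $|k|\to\infty$. Hence (NR) gives $|\Omega|\ge c>0$. Summing over these terms, set
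$$
E=\|v\|^2-2h\operatorname{Re}\sum W_k^2\frac{e^{-i\Omega t}}{\Omega}b_{k_1}b_{k_3}\bar v_{k_2}\bar v_k=(1+O(h))\|v\|^2 .
$$
Differentiating the exponentials cancels the third part. By (3.8),
$$
E'\le\|v\|^2+C\big(h\|v\|+\|v\|^3\big)\le2E+Ch^2 .
$$
Thus $\|v\|\le Che^\tau$.

**Closing the bootstrap.** For $k\in S$, $\mathcal R(b)_k$ is a real multiple of $b_k$. So (3.8) gives $|b_k|=|\widehat\varphi_k|+O(he^\tau)$, and both bootstrap assumptions persist. The bound for $v'$ follows from (3.8). Substituting (3.8) into the term $D\Phi\,b'$ gives (3.7). ∎

### 3.4. Auxiliary Triples

Choose finitely many *sites* $g_i\in G$, with repetitions allowed, and integer vectors $d_1,d_1',d_2,d_2',\dots$. We require this list to be *lacunary*. This means that both coordinates of $d_1$ have modulus at least $100$, and that the modulus of each coordinate grows by a factor of at least $100$ from one vector to the next. Any list of integer vectors with nonzero coordinates becomes lacunary after multiplication by suitable positive integers.

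Let $S$ consist of the triples
$$
g_i+d_i,\qquad g_i+d_i+d_i',\qquad g_i+d_i' .
$$
We call $d_i$, $d_i+d_i'$ and $d_i'$ the *offsets*. We say that a signed sum of at most three offsets *cancels* if it is one of the following:

- the empty sum;
- one offset taken with both signs;
- a complete triple, with signs $\pm(+,-,+)$.

By lacunarity, any other such sum is, in each coordinate, within $4\%$ of a nonzero integer multiple of one vector of the list. In particular, both of its coordinates have modulus at least $90$.

Define the datum by $\widehat\varphi|_G=\Theta Z_{\rm in}(0)$, with $\Theta$ diagonal and unitary, and by the coefficients $\eta c_i,\eta c_i',\eta c_i''$ on the $i$-th triple. Here $\eta>0$ is small. Put
$$
w(\alpha)=\sum_i\frac{c_i\bar c_i'c_i''}{d_i\cdot_\alpha d_i'}\,\mathbf 1_{g_i},\tag{3.9}
$$
where $\mathbf 1_g$ is the matrix unit at $g$. We use two settings.

**Setting I.** Here $G=\{0,1\}^2$, with diagonal positions $(1,0)$ and $(0,1)$. We take $Z_{\rm in}=\Theta=I$, and all sites equal $(0,0)$. The vectors $d_i,d_i'$ are positive multiples of $(\kappa_i,1)$, with integers $\kappa_i\ge10(1+\max J)$. The parameter $\alpha$ ranges over $J$.

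**Setting II.** Here $G=NG_0$ for a fixed grid $G_0$ and a large integer $N$. The sites occupy fixed off-diagonal positions outside $M_0$, and the offsets do not depend on $N$. The parameter $\alpha$ is a fixed irrational number.

In both settings, the auxiliary modes share no coordinate with other points of $\Lambda$. With $b$ as in Lemma 3.2, define
$$
Z=e^{i\theta}\Theta^{-1}b|_G,\qquad\theta(\tau)=\int_0^\tau\big(2\|b\|_{\ell^2}^2-1\big)d\sigma,\qquad\bar\tau=\frac1\nu\log\frac1{h\eta^3}.
$$

**Proposition 3.3.** *Condition (NR) holds in both settings. Put $\zeta(\alpha)=B(0)\Theta^{-1}w(\alpha)$ and*
$$
\mathcal E=\sup_{0\le\tau\le\bar\tau}\big|Z(\tau)-Z_{\rm in}(\tau)+I-Z^{\zeta(\alpha)}(\tau-\bar\tau)\big|.
$$
*Then*
$$
\lim_{\eta\to0}\limsup_{h\to0}\sup_{\alpha\in J}\mathcal E=0\ \text{ in Setting I},\qquad\lim_{\eta\to0}\limsup_{N\to\infty}\limsup_{h\to0}\mathcal E=0\ \text{ in Setting II}.
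$$

*Proof.* **Nonresonance.** Only Setting I needs an argument. If $k_1,k_3\in\{0,1\}^2$, then $(m-m_1)(m-m_3)\ge0$ and $(\ell-\ell_1)(\ell-\ell_3)\ge0$ for all integers $m,\ell$. By (2.2), $\Omega=0$ only for rectangular quartets.

Now let $k_1,k_2,k_3\in\Lambda$ include an auxiliary mode, and suppose that $x=k_1-k_2$ and $y=k_3-k_2$ are nonzero. One of these differences, say $x$, involves an auxiliary mode. Lacunarity and the choice of $\kappa_i$ give $|x_1|>\alpha|x_2|>0$ and $|x_1|>|x_2|$. The vector $y$ is of the same kind or has entries in $\{0,\pm1\}$. Thus $y_1=0$ or $|y_1|\ge|y_2|$, and in either case $x\cdot_\alpha y\ne0$.

We record two further facts. In Setting I, every quartet inside $G$ is rectangular. In Setting II, every phase in $\Phi$ is a nonzero polynomial in $N$, so it stays away from zero for large $N$. For a quartet inside $G$, it is a constant times $N^2$.

**Reduction to the limit of $\xi_h$.** Fix $\eta$, and in Setting II fix $N$. Take any sequence $h\to0$. In Setting I, let the aspect ratio vary along the sequence and converge to some $\alpha\in J$.

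By (2.3) and (3.7), $Z'=F(Z)+g_h$ with $|g_h|\le Che^\tau$. The quantities $\xi_h$ in (3.6), with $\sigma_0=\nu^{-1}\log\eta^{-3}$, are bounded. We claim that every limit point $\xi$ satisfies
$$
|\xi-\eta^3\zeta(\alpha)|\le C(\eta^4+N^{-1}),\tag{3.10}
$$
with $C$ independent of $\eta$ and of large $N$. In Setting I, the term $N^{-1}$ is absent and $C$ is uniform on $J$. Given (3.10), the proposition follows from Lemma 3.1(b), (3.4) and the continuity of $\xi\mapsto Z^\xi$.

We will use the following observation. Consider a cubic or quintic monomial with input frequencies in $\Lambda$, output frequency in $G$, and at most three auxiliary factors. Then its offsets cancel. Indeed, their signed sum has coordinates of modulus at most $3$ in Setting I, and it is a bounded element of $N\mathbb Z^2$ in Setting II.

**Initial displacement.** We have $b(0)=\widehat\varphi-hP\Phi(0,\widehat\varphi)+O(h^2)$. Consider the terms of $\Phi(0,\widehat\varphi)$ with output in $G$. A cancelling pair makes the quartet rectangular, so it does not occur. A complete triple occurs in two orders, with output $g_i$ and phase $-2d_i\cdot_\alpha d_i'$. Terms without auxiliary factors are absent in Setting I and are $O(N^{-2})$ in Setting II. Therefore
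$$
h^{-1}\big(Z(0)-Z_{\rm in}(0)\big)\longrightarrow\eta^3\Theta^{-1}w(\alpha)+O(N^{-2}),
$$
with no error term in Setting I. This gives the main term in (3.10).

**Oscillatory terms.** It remains to bound $h^{-1}\int Bg_h$. The integrand is $O(e^{(1-\nu)\sigma})$ uniformly in $h$, so we may pass to the limit on bounded intervals. On such intervals $Z\to Z_{\rm in}$, and $b$, $h^{-1}v$ and their derivatives are bounded. Integration by parts then removes every term whose phase has a nonzero limit.

This applies to the first term in the bracket of (3.7). Its quartets have exactly three members in $\Lambda$, so they are nonrectangular, and (NR) applies after relabeling. It also applies to the second term, which carries the phases of $\Phi$.

**Quintic terms.** The third term in the bracket is $h$ times a finite sum of expressions
$$
\Omega_{\rm in}^{-1}e^{-i\Omega't}\,b_{k_1}\bar b_{k_2}b_{k_3}\bar b_{k_4}b_{k_5},\qquad\Omega'=\lambda_{k_1}-\lambda_{k_2}+\lambda_{k_3}-\lambda_{k_4}+\lambda_{k_5}-\lambda_k .
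$$
Here $k=k_1-k_2+k_3-k_4+k_5\in G$, and $\Omega_{\rm in}$ is the phase of a nonrectangular quartet generated by three of the five frequencies. Terms with at least four auxiliary factors contribute $O(\eta^4)$. In the other terms the offsets cancel.

If the offsets form a complete triple, then $\Omega'=\pm2d_i\cdot_\alpha d_i'+\Omega''$, where $\Omega''$ is the phase of a quartet inside $G$. Since $\Omega''$ is zero or of order $N^2$, we have $\Omega'\ne0$. The term does not contribute.

We are left with terms whose auxiliary factors, if any, form a pair $|b_{k'}|^2$. Such a term tends to zero unless all its grid factors lie in the support of $Z_{\rm in}$.

In Setting I, that support lies on the line $m+\ell=1$. The output is then also on this line. It is therefore a diagonal position, which $B(\sigma)=e^{-\nu\sigma}\Pi$ annihilates.

In Setting II, we show that $|\Omega_{\rm in}|\gtrsim N$, so that these terms contribute $O(N^{-1})$. The three generating frequencies contain at most one auxiliary mode, since a cancelling pair would make their quartet rectangular. If they contain none, $|\Omega_{\rm in}|\gtrsim N^2$. Otherwise let $d$ be its offset. Both coordinates of $d$ are nonzero and $\alpha$ is irrational, so $d\cdot_\alpha y\ne0$ for every nonzero $y\in\mathbb Z^2$. By (2.2), there are two cases.

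- The auxiliary mode is not the middle frequency. Then $\Omega_{\rm in}=-2(Nx+d)\cdot_\alpha Ny$ with $y\ne0$, and the coefficient of $N$ is nonzero.
- It is the middle frequency. Then $\Omega_{\rm in}=-2(Nx-d)\cdot_\alpha(Ny-d)$, where $x,y\ne0$ because no site lies in the support of $Z_{\rm in}$. The coefficient of $N$ is nonzero unless $y=-x$, and in that case the coefficient of $N^2$ is nonzero.

This proves (3.10). ∎

## 4. Dependence on the Geometry

### 4.1. Sobolev Norm Growth

**Theorem 4.1 (Growth profiles).** *Let $s>1$, let $J\subset(0,\infty)$ be a nondegenerate compact interval, and let $f:J\to[1,\infty)$ be continuous. There is an admissible sequence $(\varphi_j,T_j)$ such that*
$$
\frac{\|\psi_j^\alpha(T_j)\|_{H^s}}{\|\varphi_j\|_{H^s}}\longrightarrow f(\alpha)\quad\text{uniformly for }\alpha\in J
$$
*if and only if $\max_Jf\le2^{(s-1)/2}$. In that case the $\varphi_j$ can be trigonometric polynomials for which $\max_{0\le t\le T_j}\|\psi_j^\alpha(t)\|_{H^s}/\|\varphi_j\|_{H^s}$ has the same uniform limit.*

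*Proof.* **Necessity.** Lemma 2.2 gives $f\le2^{(s-1)/2}$ almost everywhere, and $f$ is continuous.

**Choice of the triples.** Let $\delta>0$. Choose a continuous $\vartheta:J\to[0,\pi/2)$ with
$$
\big|1+(2^{s-1}-1)\sin^2\vartheta-f^2\big|<\delta .
$$
In Setting I, $d_i\cdot_\alpha d_i'$ is a positive multiple of $\kappa_i^2+\alpha$. By Lemma 2.3, we can choose the triples so that the only nonzero entry of $w(\alpha)$ is uniformly within $\delta$ of $\sqrt3\tan\vartheta(\alpha)$. By (3.2), the two off-diagonal entries of $\zeta(\alpha)$ then have a common modulus $\rho(\alpha)=\tan\vartheta(\alpha)+O(\delta)$.

**Evolution of the norm.** Take $\eta$ small and then $h$ small. Lemma 3.2, Proposition 3.3 and (3.5) show that $a$ is bounded in $h^s$ and that
$$
\frac12\sum_k|k|^{2s}|a_k(\tau)|^2=1+(2^{s-1}-1)\frac{\rho(\alpha)^2e^{2\nu(\tau-\bar\tau)}}{1+\rho(\alpha)^2e^{2\nu(\tau-\bar\tau)}}+O(\delta)\tag{4.1}
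$$
for all $\alpha\in J$ and $0\le\tau\le\bar\tau$. The implied constant depends only on $s$. The main term is nondecreasing in $\tau$. It equals $1+o(1)$ at $\tau=0$ and $f(\alpha)^2+O(\delta)$ at $\tau=\bar\tau$.

**Rescaling.** For an integer $N\ge1$, the function $N\psi(N^2t,Nx,Ny)$ also solves (2.1). Its squared $H^s$ norm is
$$
\varepsilon^2N^{2s+2}\sum_k(N^{-2}+|k|^2)^s|a_k|^2 .
$$
Fix $N$ so large that (4.1) also holds with the weight $(N^{-2}+|k|^2)^s$. For all small $\varepsilon$, the rescaled solution has growth factor $f+O(\delta)$ at the time
$$
T=\frac{\bar\tau}{hN^2}=O\big(\varepsilon^{-2}\log(1/\varepsilon)\big),
$$
and the same holds for the maximum over $[0,T]$. Its datum is $\varepsilon$ times a fixed trigonometric polynomial. Taking $\delta=1/j$, and $\varepsilon$ small enough for each $j$, gives an admissible sequence. ∎

**Remark 4.2 (Reversal of the ordering).** Take $s=2$, $f(1)=1$ and $f(\sqrt2)=\sqrt2$. We obtain arbitrarily small trigonometric polynomials whose $H^2$ norm grows by a factor greater than $1.41$ on the irrational torus of [9]. Over the same time interval, it never grows by more than $1\%$ on the square torus.

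The size of the datum can instead be prescribed, for example as the value $1.8263$ used in [9]. For this, let $N\to\infty$ in the last step and choose $\varepsilon\asymp N^{-s-1}$ accordingly. The time $T$ then tends to infinity.

For a fixed profile, the logarithm in $T$ cannot be removed.

**Proposition 4.3.** *For every trigonometric polynomial $\varphi$ there is $c>0$ with the following property. For any fixed irrational $\alpha,\alpha'>0$, the solutions with datum $\varepsilon\varphi$ satisfy*
$$
\sup_{0\le t\le c\varepsilon^{-2}\log(1/\varepsilon)}\big\||\widehat\psi^\alpha(t)|-|\widehat\psi^{\alpha'}(t)|\big\|_{h^s}=o(\varepsilon)\qquad(\varepsilon\to0).
$$

*Proof.* Apply Lemma 3.2 with $S=\emptyset$ and a grid containing the support of $\widehat\varphi$. For either aspect ratio, $ib'=\mathcal R(b)+O(he^\tau)$ and $b(0)=\widehat\varphi+O(h)$. The field $\mathcal R$ does not depend on the aspect ratio. By Grönwall's inequality, the two functions $b$ differ by $O(he^{C\tau})$, where $C\ge\nu$ depends only on $\varphi$. Take $c=1/C$. ∎

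### 4.2. Fourier Spectra

**Theorem 4.4 (Attainable spectra).** *Let $s$ and $J$ be as above. Let $\mu$ be a compactly supported probability measure on $\mathbb R^2$, and let $(\mu_\alpha)_{\alpha\in J}$ be a measurable family of probability measures on $\mathbb R^2$. The following are equivalent.*

(i) *There are an admissible sequence and scales $L_j>0$ such that, weakly, $\mathcal S_{L_j}(\varphi_j)\to\mu$ and $\mathcal S_{L_j}(\psi_j^\alpha(T_j))\to\mu_\alpha$ for almost every $\alpha\in J$.*

(ii) *For almost every $\alpha\in J$, the two coordinate marginals of $\mu_\alpha$ equal those of $\mu$.*

*If (ii) holds, the $\varphi_j$ can be trigonometric polynomials. If in addition $\mu$ is a product measure, their coefficients can have deterministic moduli and independent uniform phases. In that case $T_j$ and $L_j$ are deterministic, and (i) holds almost surely.*

*Proof.* To see that (i) implies (ii), apply Lemma 2.2 to bounded continuous functions of $m/L_j$ and of $\ell/L_j$.

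Assume (ii), and let $\mathsf d$ be the bounded-Lipschitz distance. For each $\delta>0$ we construct a trigonometric polynomial $\varphi$, a scale $L$ and times $T=O(\varepsilon^{-2}\log(1/\varepsilon))$ such that the solutions with datum $\varepsilon\varphi$ satisfy
$$
\mathsf d(\mathcal S_L(\varphi),\mu)+\limsup_{\varepsilon\to0}\int_J\mathsf d\big(\mathcal S_L(\psi^\alpha(T)),\mu_\alpha\big)\,d\alpha\le C\delta,\tag{4.2}
$$
where $C$ depends only on $J$. In the random case, the integral includes an expectation. Taking $\delta=2^{-j}$, and $\varepsilon$ small for each $j$, makes the errors summable and proves (i).

**Discretization.** Almost all $\mu_\alpha$ are supported in one square containing the support of $\mu$. For large $K$, every probability measure on this square is within $\delta$, in the Wasserstein distance $W_1\ge\mathsf d$, of a uniform measure on $K$ points, with repetitions allowed. Let $K^{-1}\sum_i\delta_{(x_i,y_i)}$ approximate $\mu$ in this way.

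The marginals of an approximant of $\mu_\alpha$ are within $2\delta$ of the marginals of this measure. Optimal transport between uniform $K$-point measures is realized by a permutation. Moving each coordinate accordingly, we find a permutation $\pi=\pi_\alpha$, measurable in $\alpha$, such that $\mu_\alpha$ is within $5\delta$ of
$$
\mu^\pi=K^{-1}\sum_i\delta_{(x_i,y_{\pi(i)})}.
$$

**The grid and the matchings.** Use the $n=2K^2$ indices $p=(i,j,e)$, with $1\le i,j\le K$ and $e\in\{0,1\}$. For large $L_0$, choose distinct integers $X_p$ and distinct integers $Y_p$ with
$$
|X_p/L_0-x_i|\le\delta,\qquad|Y_p/L_0-y_j|\le\delta .
$$
These define $G_0$, and we put $L=NL_0$. Consider the matchings
$$
M_0:\ (i,j,e)\leftrightarrow(j,i,e)\quad(i\ne j),\qquad M_\pi:\ (i,j,e)\leftrightarrow(\pi^{-1}(j),\pi(i),1-e).
$$
They have no pair in common, because only $M_\pi$ changes $e$.

Fix $\rho$ with $(1+\rho^2)^{-1}\le\delta$. If $q$ is the partner of $p=(i,j,e)$ in $M_\pi$, then $(X_p,Y_q)/L_0$ is within $2\delta$ of $(x_i,y_{\pi(i)})$. Hence (3.5) gives the following fact.

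$(*)$ If $\xi\in E^u$ is supported on $M_\pi$ and all its entries there have modulus at least $\rho$, then the spectrum of $Z^\xi(0)$ is within $C\delta$ of $\mu^\pi$.

**Deterministic data.** Let $\xi_0\in E^u$ be supported on $M_0$, with entries of modulus $\rho$. By the same calculation, the spectrum of $Z_{\rm in}(0)$ is within $C\delta$ of $\mu^{\rm id}$, and hence of $\mu$.

For each $\pi$, choose $\xi_\pi$ as in $(*)$. It lies in $V\cap E^u$, so Lemma 3.1(a) gives $w_\pi\in V$ with $B(0)w_\pi=\xi_\pi$. Apply Lemma 2.3 to each matrix entry, with $d_i,d_i'$ parallel to $(\kappa_i,1)$. This gives triples in Setting II for which $w(\alpha)$ is arbitrarily close to $w_{\pi_\alpha}$ in $L^1(J)$. Take $\Theta=I$. By continuity and $(*)$, we may assume that the spectrum of $Z^{\zeta(\alpha)}(0)$ is within $C\delta$ of $\mu_\alpha$ on average over $J$.

Proposition 3.3 applies to every irrational $\alpha$, and $Z_{\rm in}(\bar\tau)\to I$. By Lemma 3.2, the mass of $a$ outside $G$ is $O(\eta^2)$ in the limit $h\to0$, uniformly in $N$. Since $\mathsf d$ is bounded, the reverse Fatou lemma lets us integrate the iterated limit over $\alpha$. Choosing $\eta$ small and then $N$ large gives (4.2), with $T=\bar\tau/h$.

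**Random phases.** If $\mu$ is a product measure, the spectrum of $I$ is already within $C\delta$ of $\mu$. We therefore replace $M_0$ by the empty matching, so that $Z_{\rm in}=I$ and $B(0)=\Pi$. We give independent uniform phases to the diagonal entries of $\Theta$ and to all auxiliary coefficients.

After a change on a set of measure at most $\delta$, we may assume that $\pi_\alpha$ is a step function. For $p<q$, let $J_{pq}$ be the finite union of intervals on which $\{p,q\}\in M_{\pi_\alpha}$. Let $H$ be a large integer. For each $r\in J_{pq}\cap H^{-1}\mathbb Z$, place one triple at the site $(p,q)$, with $d$ parallel to $(-Hr,H)$ and $d'$ parallel to $(1,1)$. Then $d\cdot_\alpha d'$ is a nonzero multiple of $\alpha-r$. Given $\rho'>0$, we can choose the moduli so that
$$
(\Theta^{-1}w(\alpha))_{pq}=\rho'\sum_r\frac{z_r}{H(\alpha-r)},
$$
where the $z_r$ are independent and uniform on the unit circle.

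For $\alpha$ outside the closure of $J_{pq}$, this entry has variance $O(1/H)$. For $\alpha$ uniformly distributed in $J_{pq}$, the fractional part of $H\alpha$ equidistributes as $H\to\infty$. The terms with $H|\alpha-r|>R$ have total variance $O(1/R)$. So the entry converges in law to
$$
\rho'\sum_{j\in\mathbb Z}\frac{z_j}{x-j},\qquad x\text{ uniform on }(0,1).
$$
This series converges almost surely. Conditioning on everything except $z_0$ shows that it is almost surely nonzero.

Choose $\rho'$ large and then $H$ large. Outside a set of measure $\delta$ in the product of $J$ and the probability space, $\Theta^{-1}w(\alpha)$ then has three properties:

- It is bounded independently of $H$.
- Its entries $(p,q)$ with $p<q$ and $\{p,q\}\in M_{\pi_\alpha}$ have modulus at least $\sqrt3\rho$.
- Its other entries are as small as we wish.

By (3.2), $(*)$ and uniform continuity on bounded sets, the spectrum of $Z^{\zeta(\alpha)}(0)$ is within $C\delta$ of $\mu_\alpha$ on average. Proposition 3.3 holds for each choice of phases, so we conclude as in the deterministic case. ∎

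### 4.3. Consequence for Operator Learning

**Corollary 4.5.** *Let $s>1$ and $\delta>0$. Let $J_{\rm tr}$ and $J_{\rm te}$ be disjoint compact subsets of $(0,\infty)$. There are trigonometric polynomials $\varphi,\widetilde\varphi$, with $\varepsilon=\|\varphi\|_{H^s}$ arbitrarily small, and a time $T$ such that their solutions satisfy*
$$
\sup_{\alpha\in J_{\rm tr}}\ \sup_{0\le t\le T}\|\psi^\alpha(t)-\widetilde\psi^\alpha(t)\|_{H^s}\le\delta\varepsilon,
$$
*while for every $\alpha\in J_{\rm te}$,*
$$
\|\psi^\alpha(T)\|_{H^s}\ge(2^{(s-1)/2}-\delta)\varepsilon,\qquad\|\widetilde\psi^\alpha(T)\|_{H^s}\le(1+\delta)\varepsilon .
$$

*Proof.* Let $J$ contain both sets. Construct $\varphi$ as in Theorem 4.1, with $\vartheta=0$ on $J_{\rm tr}$ and $\vartheta$ close to $\pi/2$ on $J_{\rm te}$. Obtain $\widetilde\varphi$ by moving the mass of each triple onto its first mode. The total mass is unchanged, and the function (3.9) becomes zero. The bounds on $J_{\rm te}$ follow from (4.1).

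On $J_{\rm tr}$, Proposition 3.3 shows that both matrices $Z$ stay as close to $I$ as we wish throughout $[0,\bar\tau]$. By Lemma 3.2, the modes outside $G$ are $O(\eta)+o(1)$ in $h^s$. By conservation of mass, the two phases $\theta$ differ by $O(he^{\bar\tau})=o(1)$. This gives the first bound, which is preserved by the rescaling. ∎

**Remark 4.6.** Suppose that a method receives the trajectories on all training geometries $J_{\rm tr}$, including the datum, with $H^s$ errors up to $\delta\varepsilon$. It cannot distinguish the two cases in Corollary 4.5. At each test geometry, its prediction of the $H^s$ norm at time $T$ is therefore wrong, in one of the two cases, by at least
$$
\Big(\frac{2^{(s-1)/2}-1}{2}-\delta\Big)\varepsilon .
$$
For $s=2$ and small $\delta$, this exceeds $20\%$ of the initial norm. The bound holds for any architecture, including the Fourier neural operator [8], and even when $J_{\rm tr}$ has nearly full measure in $J$. It concerns information of finite accuracy, since the exact datum determines the solution.

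## 5. Conclusion

For small data and times up to $\varepsilon^{-2-o(1)}$, the marginals conserved on irrational tori are the only constraint on how a compactly supported limiting spectrum varies with almost every aspect ratio. In the same regime, every continuous growth profile between $1$ and $2^{(s-1)/2}$ is attained uniformly, and the upper value is optimal. The ordering observed in [9] therefore does not hold for all small trigonometric polynomials. A guarantee of transfer between geometries needs restrictions on the data or on the time horizon.

We have not treated longer times, on which higher-order resonances may change the marginals. In particular, we do not know whether one small datum can grow by an arbitrarily large factor on almost every torus in $J$ at once.
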